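# Exact Convergence of Decentralized Actor-Critic Learning in Near-Potential Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a general-sum Markov game, decentralized actor-critic learning is known to approach a set of policies that grows with the exploration rate and with the distance of the game from a potential game. We show that, generically, both errors vanish below a threshold. We introduce local near-potential functions, whose closeness parameter varies with the policy, and use them to sharpen the known convergent set in every game. We then consider regular games whose distance from a potential game is below an explicit bound. In these games the unmodified algorithm converges almost surely to a single policy. With balanced step sizes and a small fixed exploration rate, the limit is an exact, strict, deterministic Nash equilibrium. The games covered form an open set that contains almost every Markov potential game.

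## 1 Introduction

Agents in a Markov game often observe only the state and their own rewards. A natural learning rule for such agents is the actor-critic algorithm of Maheshwari, Wu, Pai and Sastry [2]. Each player estimates a Q-function on a fast timescale and moves its policy toward a greedy action on a slow one. Uncoupled dynamics cannot be expected to find Nash equilibria in all games [3], so the question is how far beyond potential games this rule remains reliable.

Maheshwari, Wu and Sastry [1] studied this question through a Markov near-potential function (MNPF) with closeness parameter $\kappa$. Their main theorem states that, with exploration rate $\theta$, the policies approach the smallest superlevel set of the MNPF that contains all $O(\kappa+\theta)$-Nash equilibria. This set may contain policies far from equilibrium. When the equilibria are finite in number and $\kappa,\theta$ are small, they obtain a neighborhood of an equilibrium, whose radius again depends on $\kappa$ and $\theta$.

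An error of this kind also appears for static near-potential games [4] and for Markov $\alpha$-potential games [5]. It remains in the recent finite-time, last-iterate bounds of Etesami [6], which concern a different online algorithm. Convergence to pure equilibria is known for continuous-time best-response dynamics in regular static potential games, from almost every initial point [7]. It is also known in weakly acyclic games, for algorithms that freeze policies during long exploration phases [9]. Neither result applies to the algorithm of [1].

We keep that algorithm unchanged and prove three results.

- Theorem 1 holds in every game. It allows the closeness parameter to depend on the policy, and it confines the near-potential from both sides.
- Theorem 2 gives almost sure convergence to a single policy in regular games that satisfy an explicit closeness condition. The limit is within $O(\theta)$ of a Nash equilibrium, with no error term in $\kappa$.
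- Theorem 3 removes the error in $\theta$ as well. If the actor step is of the order of the critic step to the power $3/2$, the limit is a strict deterministic Nash equilibrium.

The analysis has two main ingredients. The first is a near-potential function whose error vanishes at all equilibria simultaneously, which makes it a strict Lyapunov function. Guo, Li and Zhang [10] build approximate potentials by line integration and bound their error by an asymmetry of second derivatives. We prove a converse bound and then glue line integrals based at the different equilibria.

The second ingredient excludes mixed equilibria. Classical nonconvergence theorems such as [13] need a smooth drift, whereas the greedy update is discontinuous. We use instead a change of measure under which the critics see a slightly shifted policy. We combine it with an observation of Swenson, Murray and Kar [7]: near a regular mixed equilibrium, the potential is quadratic in the distance but is produced at a rate linear in the distance.

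**Notations.** On policies, $\|\cdot\|$ is the $\ell_1$-norm and $\operatorname{dist}$ is the associated distance. The letters $c,C$ denote positive deterministic constants that may change between lines. They may depend on the game, the step sizes, $\theta$ and the near-potential in use, but not on time. The constant in $O(\theta)$ does not depend on $\theta$. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$.

## 2 Setup

A Markov game $G$ has $N$ players, a finite state set $S$, finite action sets $A_i$, rewards $r_i(s,a)$, transition probabilities $P(s'|s,a)$ and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. The initial distribution $\mu$ has full support, and some player has at least two actions.

The set of stationary policy profiles is $\Pi=\times_i\Delta(A_i)^S$. Its tangent space $\mathcal T$ consists of the vectors $x$ whose blocks $x_i(s)$ each sum to zero. Let $V_i(\mu,\pi)$ be the expected discounted payoff and $d^\pi_\mu\in\Delta(S)$ the discounted occupancy measure. Define
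$$Q_i(s,a_i;\pi)=r_i(s,a_i,\pi_{-i})+\gamma\sum_{s'}P(s'|s,a_i,\pi_{-i})V_i(s',\pi).$$
We use the performance difference identity (see [2]):
$$V_i(\mu,\pi_i',\pi_{-i})-V_i(\mu,\pi)=H\sum_s d_\mu^{\pi_i',\pi_{-i}}(s)\,Q_i(s;\pi)^\top(\pi_i'(s)-\pi_i(s)).\tag{1}$$
We write $\mathsf{NE}(\epsilon)$ for the set of profiles at which no unilateral deviation gains more than $\epsilon$. The set $\mathsf{NE}(0)$ is nonempty [20].

**Definition 1.** The *potential defect* of $G$ is
$$\delta=\inf_{\Phi:\Pi\to\mathbb R}\ \sup_{i,\pi,\pi_i'}\big|\Phi(\pi_i',\pi_{-i})-\Phi(\pi)-V_i(\mu,\pi_i',\pi_{-i})+V_i(\mu,\pi)\big|.$$

A Markov $\alpha$-potential game [5] has $\delta\le\alpha$. An MNPF [1] bounds the same difference by $\kappa\|\pi_i'-\pi_i\|_2$, and so gives $\delta\le\kappa\sqrt{2|S|}$.

For $\theta\in[0,1)$, let $\pi_i^\theta(s)=(1-\theta)\pi_i(s)+\theta\mathbf 1/|A_i|$. Define
$$\bar Q_i(s;\pi)=Q_i(s;\pi_i,\pi_{-i}^\theta),\qquad F_i(s;\pi)=H\,d_\mu^{\pi_i,\pi^\theta_{-i}}(s)\,\bar Q_i(s;\pi).$$
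These maps are smooth in $\pi$, $\theta$ and the rewards. The weight multiplying $\bar Q_i$ lies in $[\mu(s),H]$. By (1), $F_i$ is the gradient of $\pi_i\mapsto V_i(\mu,\pi_i,\pi_{-i}^\theta)$ along $\mathcal T$. The *gap* is
$$g(\pi)=\sum_s g_s(\pi),\qquad g_s(\pi)=\sum_i\max_{y\in\Delta(A_i)}F_i(s;\pi)^\top(y-\pi_i(s)).$$
Its zero set $Z_\theta$ consists of the profiles in which each $\pi_i$ is a best response to $\pi^\theta_{-i}$. In particular, $Z_0=\mathsf{NE}(0)$.

As in [1], let $D=H\max_{i,\pi_{-i},s}d_\mu^{\pi_i^\dagger,\pi_{-i}}(s)/\mu(s)$, where $\pi_i^\dagger$ is a best response to $\pi_{-i}$. Then (1) gives
$$\pi\in\mathsf{NE}\big(Dg(\pi)+O(\theta)\big).\tag{2}$$

For $z\in Z_\theta$, let $\mathcal T_z\subseteq\mathcal T$ be the subspace of vectors supported on the actions that $z$ uses. Note that $F(z)\perp\mathcal T_z$. We write $F'$ for the Jacobian of $F$. The next notion goes back to Harsanyi [14]; see [15] for Markov games.

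**Definition 2.** A point $z\in Z_\theta$ is *regular* if

1. no action outside the support of $z_i(s)$ maximizes $\bar Q_i(s,\cdot\,;z)$, for any $i,s$; and
2. the bilinear form $(x,y)\mapsto y^\top F'(z)x$ is nondegenerate on $\mathcal T_z$.

The game is *regular* if, for $\theta=0$, every point of $Z_0$ is regular. A deterministic Nash equilibrium that satisfies condition 1 is *strict*.

By Lemma 1 in the appendix, a regular game has a finite number $K$ of equilibria, and its *sharpness*
$$\sigma=\inf_{\pi\notin Z_0}\frac{g(\pi)}{\operatorname{dist}(\pi,Z_0)}\qquad(\theta=0)$$
is positive.

## 3 Local Near-potential Function

Throughout this section $\theta$ is fixed.

**Definition 3.** A continuous function $\Psi:\Pi\to\mathbb R$ is a *local near-potential function* (LNPF), with continuous *closeness function* $\kappa:\Pi\to[0,\infty)$, if there is a constant $C$ such that
$$\Psi(y)-\Psi(x)\ge F(x)^\top(y-x)-\kappa(x)\|y-x\|-C\|y-x\|^2\qquad\forall x,y\in\Pi.\tag{3}$$

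**Remark 1.** If $\Phi$ is an MNPF with parameter $\kappa_0$, then $\Phi(\mu,\cdot)$ is an LNPF with the constant closeness function $\kappa_0+O(\theta)$. To see this, pass from $x$ to $y$ one player at a time, expand each $V_i$ to first order, and use $\|\cdot\|_2\le\|\cdot\|$.

Our construction is controlled by the asymmetry of $F'$. Let $\omega=\omega_\theta$ be the least number such that
$$|y^\top F'(\pi)x-x^\top F'(\pi)y|\le\omega\|x\|\|y\|\qquad\forall\pi\in\Pi,\ x,y\in\mathcal T.$$
Definition 1 involves no derivatives, yet it bounds $\omega$.

**Proposition 1.** *In every Markov game, $\omega_\theta\le100H^4\delta+O(\theta)$.*

*Proof.* By smoothness in $\theta$, it suffices to treat $\theta=0$. In that case
$$y^\top F'x-x^\top F'y=\sum_{i\ne j}\nabla^2(V_i-V_j)[y_i,x_j].\tag{4}$$
Fix $\pi$, players $i\neq j$, states $s,s'$, and distributions $\xi\in\Delta(A_i)$, $\xi'\in\Delta(A_j)$. For $t,u\in[0,1]$, replace $\pi_i(s)$ by $(1-t)\pi_i(s)+t\xi$ and $\pi_j(s')$ by $(1-u)\pi_j(s')+u\xi'$. Let $W(t,u)$ be the value of $V_i(\mu,\cdot)-V_j(\mu,\cdot)$ at the resulting profile, and put
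$$f(t,u)=W(t,u)-W(t,0)-W(0,u)+W(0,0).$$
Apply Definition 1 to the four sides of this rectangle, as in the cycle criterion of [11]. The increments of $\Phi$ cancel, so $|f|\le4\delta$.

Let $X(t,u)=\mathrm{Id}-\gamma P_{t,u}$, where $P_{t,u}$ is the state transition matrix of the profile. The variable $t$ enters only row $s$ of the Bellman system, and it does so affinely. The same holds for $u$ and row $s'$. By Cramer's rule, $W=W_1/W_0$, where $W_0=\det X$ and both $W_0$ and $W_1$ are affine in each variable separately.

The $(s,s)$ cofactor of $X$ does not depend on $t$, and $(X^{-1})_{ss}\in[1,H]$. Hence $0<W_0(t,u)/W_0(0,u)\le H$. Likewise $0<W_0(0,u)/W_0(0,0)\le H$.

A polynomial $\phi$ of degree at most two with $\phi(0)=0$ satisfies $\phi'(0)=4\phi(1/2)-\phi(1)$. Thus $|\phi'(0)|\le5\max_{[0,1]}|\phi|$. Apply this in turn to the polynomials
$$t\mapsto f(t,u)\frac{W_0(t,u)}{W_0(0,u)}\frac{W_0(t,0)}{W_0(0,0)},\qquad u\mapsto\partial_tf(0,u)\frac{W_0(0,u)^2}{W_0(0,0)^2}.$$
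The first gives $|\partial_tf(0,u)|\le20H^2\delta$. The second then gives $|\partial_u\partial_tW(0,0)|\le100H^4\delta$.

Finally, each block $y_i(s)$ equals $\frac12\|y_i(s)\|$ times a difference of two vectors of the form $\xi-\pi_i(s)$, and similarly for $x_j(s')$. The claim follows from (4) by bilinearity. ∎

Let $J(x,y)=\int_0^1F(x+t(y-x))^\top(y-x)\,dt$. Stokes' theorem on a triangle gives
$$|J(z,x)+J(x,y)+J(y,z)|\le\tfrac\omega2\|x-z\|\|y-x\|.\tag{5}$$
So $J(z,\cdot)$ is an LNPF with closeness function $\frac\omega2\|\cdot-z\|$, which vanishes at $z$. The next result makes the closeness function vanish at many points at once. Its constant does not depend on how near those points are to each other.

**Proposition 2.** *For every Markov game and every set $Z\subset\Pi$ of $K\ge1$ points, there is an LNPF with closeness function $\kappa(x)=6K\omega\operatorname{dist}(x,Z)$.*

*Proof.* Consider a closed polygon with at most $K$ vertices, side lengths $l_k$ and perimeter $l$. Every vertex is within $l/2$ of the first one. Triangulating from the first vertex and using (5), we find that the sum of $J$ over the sides has absolute value at most
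$$\tfrac\omega4l^2\le\tfrac{K\omega}4\sum_kl_k^2.$$
Therefore the complete directed graph on $Z$ with arc lengths $J(z,z')+\frac{K\omega}4\|z-z'\|^2$ has no negative cycle. The shortest-path distances $\psi_z$ from a fixed vertex satisfy
$$\psi_{z'}-\psi_z\le J(z,z')+\tfrac{K\omega}4\|z-z'\|^2.\tag{6}$$
In the manner of Rockafellar's construction for cyclically monotone maps [12], define
$$\Psi(x)=\max_{z\in Z}\big\{\psi_z+J(z,x)-K\omega\|x-z\|^2\big\}.$$

Fix $x$. Let $z_1$ attain the maximum, let $z_0$ be a nearest point of $Z$, and put $\rho_k=\|x-z_k\|$. Comparing the terms for $z_1$ and $z_0$, and using (6) and (5), we get
$$K\omega(\rho_1^2-\rho_0^2)\le\psi_{z_1}-\psi_{z_0}+J(z_1,x)-J(z_0,x)\le\tfrac\omega2\rho_0\rho_1+\tfrac{K\omega}4(\rho_0+\rho_1)^2\le\tfrac{3K\omega}8(\rho_0+\rho_1)^2.$$
Hence $\omega\rho_1\le\frac{11}5\omega\rho_0$. For any $y\in\Pi$, bound $\Psi(y)$ from below by the term for $z_1$ and use (5) again:
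$$\Psi(y)-\Psi(x)\ge J(x,y)-(\tfrac12+2K)\omega\rho_1\|y-x\|-K\omega\|y-x\|^2.$$
Since $(\frac12+2K)\frac{11}5\le6K$ and $J(x,y)=F(x)^\top(y-x)+O(\|y-x\|^2)$, this proves (3). ∎

## 4 Decentralized Actor-Critic Algorithm

### 4.1 Algorithm and Preliminaries

We study the algorithm of [1, 2]. Let $n^t(s)$ and $n_i^t(s,a_i)$ count the visits to $s$ and to $(s,a_i)$ before stage $t$.

**Algorithm 1.** Fix $\theta\in(0,1)$. Start from $q_i^0=0$ and uniform policies $\pi_i^0$. At stage $t$, each player $i$ does the following.

1. It picks $b_i^t\in\arg\max_{y\in\Delta(A_i)}y^\top q_i^t(s^t)$, breaking ties by any non-anticipating rule.
2. It draws $a_i^t\sim(\pi_i^t)^\theta(s^t)$, independently of the other players, and observes $r_i^t=r_i(s^t,a^t)$ and $s^{t+1}$.
3. With $\hat\alpha_{i,t}=\alpha(n_i^{t+1}(s^t,a_i^t))$ and $\hat\beta_t=\beta(n^{t+1}(s^t))$, it sets
$$q_i^{t+1}(s^t,a_i^t)=(1-\hat\alpha_{i,t})\,q_i^t(s^t,a_i^t)+\hat\alpha_{i,t}\big(r_i^t+\gamma\,\pi_i^t(s^{t+1})^\top q_i^t(s^{t+1})\big),$$
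$$\pi_i^{t+1}(s^t)=(1-\hat\beta_t)\,\pi_i^t(s^t)+\hat\beta_t\,b_i^t.$$
All other entries stay the same.

For step sizes at most one, the standing assumption of [1] implies the following one.

**Assumption 1.** (a) $p:=\min_{s,s',a}P(s'|s,a)>0$.

(b) The sequences $\alpha(n),\beta(n)\in(0,1]$ are nonincreasing, $\sum_n\beta(n)=\infty$, and $\beta(n)/\alpha(n)\to0$. The ratios $\alpha(n)/\alpha(2n)$ and $\beta(n)/\beta(2n)$ are bounded, and $\sum_n\alpha(n)^{j+1}<\infty$ for some integer $j\ge1$.

In particular, both sequences are $O(n^{-1/(j+1)})$. Put $\alpha_t=\alpha(t+1)$, $\beta_t=\beta(t+1)$, and
$$B=\sup_n\frac{\beta(\lceil pn/2\rceil)}{\beta(n)},\qquad\eta=\frac pB,\qquad\Theta=\frac{4N}\eta.$$
Let $\mathcal F_t$ be the history just before $a^t$ is drawn. It determines $s^t$, $q^t$, $b^t$ and $\pi^{t+1}$.

Lemma 3 provides increasing events $\mathcal G_m$ whose union has probability one. On $\mathcal G_m$,
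$$\alpha_t\le\hat\alpha_{i,t}\le C\alpha_t,\qquad\beta_t\le\hat\beta_t\le B\beta_t,\qquad\|\pi^{t+1}-\pi^t\|\le2NB\beta_t\qquad(t\ge m).\tag{7}$$
By Lemma 4, the critic error $e^t=\max_i\|q_i^t-\bar Q_i(\pi^t)\|_\infty$ tends to zero almost surely. Finally, because $b^t_i$ is greedy for $q_i^t$, every $x\in\Pi$ satisfies
$$\sum_iF_i(s^t;x)^\top(b_i^t-x_i(s^t))\ge g_{s^t}(x)-2NH\max_i\|q_i^t-\bar Q_i(x)\|_\infty.\tag{8}$$

### 4.2 Convergence Guarantees

The first result places no condition on the rewards or on the exploration rate.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\Psi$ be an LNPF with closeness function $\kappa$, and let $R=\{\pi\in\Pi:g(\pi)\le\Theta\kappa(\pi)\}$. Then, almost surely:*

*(a) $\operatorname{dist}(\Psi(\pi^t),\Psi(R))\to0$;*

*(b) $\displaystyle\limsup_{T\to\infty}\frac{\sum_{t<T}\beta_t\,(g-\Theta\kappa)(\pi^t)}{\sum_{t<T}\beta_t}\le0$;*

*(c) if $R$ is finite, then $\pi^t$ converges to a point of $R$.*

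*Proof.* By (3), (7) and (8), for all large $t$,
$$\Psi(\pi^{t+1})-\Psi(\pi^t)\ge\beta_t\big[g_{s^t}(\pi^t)-2NB\kappa(\pi^t)-C(e^t+\beta_t)\big].$$
Apply Lemma 5 with $y=2\log T$, together with the Borel–Cantelli lemma. Since $2NB=p\Theta/2$, almost surely, for all large $t_1$ and all $t_2>t_1$,
$$\Psi(\pi^{t_2})-\Psi(\pi^{t_1})\ge\sum_{t=t_1}^{t_2-1}\beta_t\Big[\frac p2(g-\Theta\kappa)(\pi^t)-C(e^t+\beta_t)\Big]-C\beta_{t_1}\log t_1.\tag{9}$$
Here $e^t\to0$ and $\beta_t\log t\to0$. As $\Psi$ is bounded and $\sum_t\beta_t=\infty$, part (b) follows.

For (a) we use a standard level-crossing argument (compare [16, 17]). Let $v\notin\Psi(R)$. Since $R$ is compact, some interval $U=[v-3\epsilon,v+3\epsilon]$ misses $\Psi(R)$, and $g-\Theta\kappa\ge c$ on $\Psi^{-1}(U)$. By (9), the sequence $\Psi(\pi^t)$ cannot stay in $U$ forever. Also by (9), during a late stay in $U$, including the exit step, it cannot fall by more than $\epsilon$.

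After a late visit to $(v-\epsilon,v+\epsilon)$, the sequence therefore leaves $U$ through the top. Its increments tend to zero, so a return to $(v-\epsilon,v+\epsilon)$ would require a fall of more than $\epsilon$ inside $U$. Hence $v$ is not a limit point.

For (c), the limit points of $\Psi(\pi^t)$ form an interval inside the finite set $\Psi(R)$, so $\Psi(\pi^t)$ converges. Suppose that $x\notin R$ is a limit point of $\pi^t$. Choose $\epsilon$ so that $g-\Theta\kappa\ge c$ within distance $2\epsilon$ of $x$. After each late visit within $\epsilon$ of $x$, the iterates stay within $2\epsilon$ until the sum of the $\beta_t$ exceeds $\epsilon/(2NB)$. By (9), $\Psi$ gains a fixed positive amount each time, which is a contradiction.

Thus all limit points of $\pi^t$ lie in $R$. Since $R$ is finite and $\pi^{t+1}-\pi^t\to0$, there is only one. ∎

**Remark 2.** Take $\Psi=\Phi(\mu,\cdot)$ for an MNPF with parameter $\kappa_0$. By Remark 1 and (2),
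$$R\subseteq\mathsf{NE}\big(4DN\kappa_0/\eta+O(\theta)\big).$$
The lower bound on $\Psi(\pi^t)$ in (a) is then the conclusion of the main theorem of [1], with $4N$ in place of $N^2\sqrt{2|S|}$ and with an explicit $\eta$. We do not track the coefficient of $\theta$.

An MNPF need not be given in advance. Propositions 1 and 2 with $K=1$ yield an LNPF with $\kappa=O(\delta+\theta)$, so Theorem 1 also applies to Markov $\alpha$-potential games.

We now let the closeness function vanish at the equilibria.

**Assumption 2.** The game is regular, with $K$ equilibria and sharpness $\sigma$, and
$$\delta<\frac{\eta(1-\gamma)^4}{2400\,NK}\,\sigma.\tag{10}$$

Regularity is stronger than the finiteness of equilibria assumed in the second theorem of [1], but it too holds generically (Section 5).

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. There is $\theta_0>0$ such that, for every $\theta\in(0,\theta_0)$, the sequence $\pi^t$ converges almost surely to a point $\pi^\infty\in Z_\theta$. This point is within $O(\theta)$ of a Nash equilibrium of $G$ with the same support.*

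*Proof.* Proposition 1 and (10) give $6K\Theta\omega_0<\sigma$. Choose $\sigma'$ strictly between these two numbers. By Lemma 1, for all small $\theta$ the set $Z_\theta$ consists of $K$ regular points, each within $O(\theta)$ of a Nash equilibrium with the same support. Moreover, for all small $\theta$,
$$g\ge\sigma'\operatorname{dist}(\cdot,Z_\theta),\qquad6K\Theta\omega_\theta<\sigma'.\tag{11}$$
Apply Proposition 2 with $Z=Z_\theta$. By (11), the corresponding set $R$ equals $Z_\theta$. Theorem 1(c) completes the proof. ∎

Exploration can displace a mixed equilibrium, but a small exploration rate does not displace a strict one. To remove the remaining error, it is therefore enough to exclude mixed limits. We do so for step sizes that balance the noise $\sqrt\alpha$ of the critic against its lag $\beta/\alpha$.

**Assumption 3.** For some $\nu\in(0,2/3]$, we have $\alpha(n)\asymp n^{-\nu}$ and $\beta(n)\asymp n^{-3\nu/2}$. In addition, $\beta(n)\ge1/n$ for large $n$.

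Examples are $(\alpha,\beta)=(n^{-2/3},n^{-1})$, $(n^{-1/2},n^{-3/4})$ and $(n^{-2/5},n^{-3/5})$. The last pair is the one used in the finite-time actor-critic analysis of [19].

**Theorem 3.** *Suppose that Assumptions 1–3 hold and that $\theta\in(0,\theta_0)$. Then, almost surely, $\pi^\infty$ is a strict deterministic Nash equilibrium of $G$. Moreover, $b_i^t=\pi_i^\infty(s^t)$ for all $i$ and all large $t$, and*
$$\|\pi^t-\pi^\infty\|=O\Big(\exp\Big(-\sum_{n\le pt/2}\beta(n)\Big)\Big)$$
*with a finite random constant. This bound is $O(1/t)$, and it is $O(\exp(-ct^{1-3\nu/2}))$ if $\nu<2/3$.*

*Proof.* Suppose first that $\pi^\infty$ is deterministic. It then equals the Nash equilibrium with the same support, which is strict by regularity. Since $\pi^\infty$ is a regular point of $Z_\theta$ and $e^t\to0$, the greedy actions eventually agree with $\pi^\infty$. From then on, the $n$th visit to a state multiplies the policy error there by $1-\beta(n)$. As $n^t(s)\ge pt/2$ eventually, the rate follows.

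It remains to show that $\mathbb P(\pi^t\to z)=0$ for each $z\in Z_\theta$ with $\mathcal T_z\ne\{0\}$. Put
$$d(x)=\|x-z\|,\qquad Y(x)=J(z,x).$$
Choose $\rho>0$ such that $2\rho$ is smaller than every positive entry of $z$, and such that $d=\operatorname{dist}(\cdot,Z_\theta)$ on $\{d\le2\rho\}$. Fix $m$, and let
$$\mathcal E=\mathcal G_m\cap\{\pi^t\to z\}\cap\{d(\pi^t)\le\rho\ \text{ for all }t\ge m\}.$$
It suffices to prove that $\mathbb P(\mathcal E)=0$.

*Step 1: an ascent direction.* Taylor expansion gives
$$Y(x)=F(z)^\top(x-z)+\tfrac12(x-z)^\top F'(z)(x-z)+O(d(x)^3).\tag{12}$$
The linear term is nonpositive on $\Pi$, so $Y\le C_0d^2$ for some $C_0>0$.

Suppose that player $i$ alone moves slightly from $z$ in a direction of $\mathcal T_z$. It still uses only actions that are optimal against $z_{-i}^\theta$. Its value function and $\bar Q_i$ therefore do not change. Consequently the quadratic form $x^\top F'(z)x$ vanishes on a basis of $\mathcal T_z$. By smoothness, we also obtain
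$$\|\bar Q_i(\pi+v)-\bar Q_i(\pi_i,\pi_{-i}+v_{-i})\|_\infty\le C\|v\|\,(d(\pi)+\|v\|)\tag{13}$$
whenever $v\in\mathcal T_z$ and $\pi,\pi+v\in\Pi$.

We claim that there is $u\in\mathcal T_z$ with $\|u\|=1$ and $\lambda:=\frac14u^\top F'(z)u>0$. Otherwise the form is semidefinite and vanishes on a basis, so it is zero. Then $F'(z)$ is antisymmetric on $\mathcal T_z$, and $|y^\top F'(z)x|\le\frac\omega2\|x\|\|y\|$ there.

For small $x\in\mathcal T_z$, condition 1 of Definition 2 gives $g(z+x)=y^\top F(z+x)$ for some $y\in\mathcal T_z$ with $\|y\|\le2N|S|$. Thus $g(z+x)\le N|S|\omega\|x\|+O(\|x\|^2)$, which forces $\sigma'\le N|S|\omega$. Since $\eta\le p\le1/|S|$, this contradicts (11). The claim follows.

*Step 2: returns to the noise scale.* Call a stage $T$ *$L$-close* if
$$d(\pi^T)+e^T\le L\sqrt{\alpha_T}\qquad\text{and}\qquad F(z)^\top(z-\pi^T)\le\alpha_T.\tag{14}$$
We show that, almost surely on $\mathcal E$, there is an integer $L$ for which infinitely many stages are $L$-close.

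On $\mathcal E$, the greedy actions eventually lie in the support of $z$. For large $n$, the $n$th visit to a state then multiplies the mass outside the support by at most $1-1/n$. That mass is therefore $O(1/t)=o(\alpha_t)$. So the second inequality in (14) holds for all large $T$.

Next, $Y$ is an LNPF with closeness function $\frac\omega2d$. By (9), (11) and (12), for large $t_1<t_2$,
$$\sum_{t=t_1}^{t_2-1}\beta_td(\pi^t)\le C\Big[d(\pi^{t_1})^2+d(\pi^{t_2})^2+\alpha_{t_1}+\sum_{t=t_1}^{t_2-1}\beta_t(e^t+\beta_t)\Big].$$
Let $\bar d_k$ and $\bar e_k$ be the averages of $d(\pi^t)$ and of $e^t+\sqrt{\alpha_t}$ over the block $[2^k,2^{k+1})$. Choose $t_1$ and $t_2$ to minimize $d(\pi^t)$ in blocks $k-1$ and $k+1$. On the three blocks involved, $\beta_t\asymp\beta_{2^k}\ge c2^{-k}$. Since $\bar d_k\to0$, for all $k$ beyond a random index,
$$\bar d_k\le\tfrac18(\bar d_{k-1}+\bar d_{k+1})+C(\bar e_{k-1}+\bar e_k+\bar e_{k+1}).$$
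Multiply by $2^{-|k-n|}$ and sum over these $k$. The terms in $\bar d$ on the right contribute at most half of the left side, plus a boundary term. Hence, for large $n$,
$$\bar d_n+\bar e_n\le C\sum_k2^{-|k-n|}\bar e_k+O(2^{-n}),$$
where the last constant is random.

Lemma 4, started at stage $\lfloor t/2\rfloor$, gives $\mathbb E[\bar e_k\mathbf 1_{\mathcal E}]=O(2^{-k\nu/2})$. So the sum above, restricted to $\mathcal E$, has expectation $O(2^{-n\nu/2})$. By Fatou's lemma, $\liminf_n2^{n\nu/2}(\bar d_n+\bar e_n)<\infty$ almost surely on $\mathcal E$. This proves the assertion.

*Step 3: a shifted process.* Fix $L\ge1$, and condition on $\mathcal F_T$ at an $L$-close stage $T\ge m$. We choose a small $\epsilon\in(0,1)$, then a large $M\ge L$, and finally take $T$ large. Constants below do not depend on $L$, $M$ or $T$. For $t\ge T$, put
$$h=\sqrt{\alpha_T},\qquad\tau_t=\sum_{k=T}^{t-1}\beta_k,\qquad v^t=(Mh-\epsilon\tau_t)_+\,u.$$
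Assumption 3 gives $\beta_T\asymp h^3$ and $\beta_t\le Ch\alpha_t$.

Let $x^t=\pi^t+v^t$ if $d(\pi^t)\le\rho$, and $x^t=\pi^t$ otherwise. When $Mh\le\rho$, we have $x^t\in\Pi$. Let $\tilde{\mathbb P}$ be the law of the process in which actions are drawn from $(x^t)^\theta$ from stage $T$ on, with all update rules unchanged. Define
$$\tilde e^t=\max_i\|q_i^t-\bar Q_i(\pi_i^t,x_{-i}^t)\|_\infty.$$
By (14), $\tilde e^T\le CMh$.

We now work on $\mathcal E$. While $v^t\neq0$, (7) gives $d(\pi^t)\le Lh+2NBMh/\epsilon$. For large $T$, (13) therefore yields
$$\max_i\|q_i^t-\bar Q_i(x^t)\|_\infty\le\tilde e^t+h\qquad(t\ge T).$$
Furthermore, $x^{t+1}-x^t=\hat\beta_t\Delta^t+y^t$. Here $\Delta^t$ has blocks $b_i^t-x_i^t(s^t)$ at state $s^t$ and is zero elsewhere. The remainder $y^t$ lies in $\mathcal T_z$ and satisfies $\|y^t\|\le(\epsilon+BMh)\beta_t\le2\epsilon\beta_t$. Since $F(z)\perp\mathcal T_z$, we have $|F(x^t)^\top y^t|\le C\epsilon\beta_td(x^t)$.

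Now (3) for $Y$ and (8) give
$$Y(x^{t+1})-Y(x^t)\ge\beta_t\big[g_{s^t}(x^t)-(NB\omega+C\epsilon)\,d(x^t)-C(\tilde e^t+h)\big],\tag{15}$$
with $C$ independent of $\epsilon$. By (11), $NB\omega\le p\sigma'/24$. Fix $\epsilon$ so that $NB\omega+C\epsilon\le c_1:=p\sigma'/4$.

By (12) and (14), the starting value satisfies
$$Y(x^T)\ge(2\lambda M^2-1-CLM)h^2-CM^3h^3.$$
Sum (15), apply Lemma 5 with $y=2$, and use $g(x^t)\ge\sigma'd(x^t)$. The loss in Lemma 5 is $O(h^3)$. For large $M$, and then large $T$, we obtain an event $\mathcal A$ with $\tilde{\mathbb P}(\mathcal A\mid\mathcal F_T)\ge3/4$ such that, on $\mathcal A\cap\mathcal E$,
$$Y(x^t)\ge\lambda M^2h^2+\sum_{k=T}^{t-1}\beta_k\big[c_1d(x^k)-C_1(\tilde e^k+h)\big]\qquad\forall t\ge T.\tag{16}$$

*Step 4: the shifted process escapes.* Put
$$\zeta_t=Mh+\tau_t,\qquad\Xi=\sum_{k\ge T}\frac{\beta_k(\tilde e^k+h)}{\zeta_k^2}.$$
For large $T$ we have $\beta_k\le\zeta_k$. Hence $\sum_k\beta_k/\zeta_k^2\le2/(Mh)$ and $\zeta_{k+1}^2-\zeta_k^2\le3\beta_k\zeta_k$. Lemma 4 applies under $\tilde{\mathbb P}$. With $\varphi$ as defined there, it gives
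$$\tilde{\mathbb E}[\Xi\mathbf 1_{\mathcal E}\mid\mathcal F_T]\le\frac{Ch}{Mh}+\frac{CMh}{(Mh)^2}\sum_{k\ge T}h\alpha_k\varphi(T,k)\le\frac CM.\tag{17}$$

Let $c_2=\min\{3\lambda/c_1,\ c_1/(6C_0)\}$ and $c_3=c_1c_2/(6C_1)$. We claim that $d(x^t)\ge c_2\zeta_t$ for all $t\ge T$ on $\mathcal A\cap\mathcal E\cap\{\Xi\le c_3\}$. Indeed, if the bound holds at all stages in $[T,t)$, then (16) gives
$$C_0d(x^t)^2\ge Y(x^t)\ge\lambda\zeta_T^2+\frac{c_1c_2}3(\zeta_t^2-\zeta_T^2)-C_1\Xi\zeta_t^2\ge\frac{c_1c_2}6\zeta_t^2\ge C_0c_2^2\zeta_t^2.$$
This proves the claim by induction. But $\zeta_t\to\infty$ and $d$ is bounded, so that intersection is empty. By (17) and Markov's inequality, we can fix $M=M(L)$ so that
$$\tilde{\mathbb P}(\mathcal E^c\mid\mathcal F_T)\ge\tfrac12.\tag{18}$$

*Step 5: return to the original law.* We have $\beta_t\ge ch^3$ on $[T,2T]$, and $Th^2\to\infty$. So $v^t\ne0$ for at most $CM/h^2$ stages. The density of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is the finite product
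$$\Lambda=\prod_{t\ge T:\,v^t\ne0}\ \prod_i\frac{(x_i^t)^\theta(s^t,a_i^t)}{(\pi_i^t)^\theta(s^t,a_i^t)}.$$
Every action of player $i$ has probability at least $\theta/|A_i|$. Given $\mathcal F_t$, the factors of stage $t$ are independent, and each has second moment at most $1+|A_i|M^2h^2/\theta$. Therefore $\mathbb E[\Lambda^2\mid\mathcal F_T]\le\exp(CM^3)$.

By (18) and the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal E^c\mid\mathcal F_T)\ge\tfrac14\exp(-CM^3)$$
at every sufficiently late $L$-close stage. On the other hand, Lévy's zero–one law gives $\mathbb P(\mathcal E^c\mid\mathcal F_T)\to0$ almost surely on $\mathcal E$. So, almost surely on $\mathcal E$, each integer $L$ has only finitely many $L$-close stages. By Step 2, $\mathbb P(\mathcal E)=0$. ∎

## 5 Scope of the Results

Fix the transition probabilities, $\gamma$, $\mu$ and the step sizes, and identify a game with its rewards. The Markov potential games then form a linear subspace. It contains the subspace of team games, in which all players have the same reward.

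**Proposition 3.** *The games that satisfy Assumption 2 form an open subset of the space of all general-sum games. This subset contains Lebesgue-almost every Markov potential game and Lebesgue-almost every team game.*

*Proof.* The defect $\delta$ is a seminorm of the rewards, so it is continuous. By Lemma 1, regularity is an open condition, $K$ is locally constant, and $\sigma$ is lower semicontinuous. This proves openness.

By Lemma 2, the nonregular games meet every translate of the team subspace in a null set. By Fubini's theorem, they are null in every subspace that contains the team games. A regular potential game has $\delta=0<\sigma$, so it satisfies (10). ∎

For example, consider perturbed team games with rewards $\bar r+\varepsilon r_i$, the type of game simulated in [1]. For almost every common reward $\bar r$ and arbitrary individual rewards $r_i$, Assumption 2 holds on a whole interval of values of $\varepsilon$ around zero. In the setting of Theorem 3, the limiting Nash gap is exactly zero at each of these values.

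**Remark 3.** The linear dependence on $\sigma$ in (10) cannot be improved in Theorem 3. Consider the one-state matching pennies game with stakes $\varepsilon$. It is regular, $K=1$, and both $\delta$ and $\sigma$ are proportional to $\varepsilon$. It has no deterministic equilibrium. Hence no condition $\delta\le\phi(\sigma)$ with $\phi(\sigma)/\sigma\to\infty$ as $\sigma\to0$ can replace (10). We do not claim that the other factors in (10) are optimal.

## 6 Conclusion

Letting the closeness parameter vanish at the equilibria turns an approximate Lyapunov function into a strict one. For regular games close enough to a potential game, this gives almost sure convergence of decentralized actor-critic learning to a single policy. With balanced step sizes, that policy is an exact and strict Nash equilibrium.

The guarantees are asymptotic, $\theta_0$ is not explicit, and $K$ can be exponential in the size of the game. For unbalanced step sizes, such as the pair $(n^{-0.5},n^{-0.9})$ simulated in [1], Theorems 1 and 2 apply, but we have not excluded mixed limits.

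## Appendix A: Auxiliary Results

The first two lemmas concern regular games.

**Lemma 1.** *A regular game has a finite number $K$ of equilibria, and $\sigma>0$. Let $0<\sigma'<\sigma$. If $\theta$ and a perturbation of the rewards are small enough, then $Z_\theta$ consists of $K$ regular points. These points depend smoothly on $\theta$ and the rewards and keep their supports. Moreover, $g\ge\sigma'\operatorname{dist}(\cdot,Z_\theta)$ on $\Pi$.*

*Proof.* Let $z\in Z_0$. For nearby policies and parameters, the actions that $z$ does not use remain strictly suboptimal, and those it uses keep positive probability. So a nearby $\pi$ lies in $Z_\theta$ exactly when $\pi\in z+\mathcal T_z$ and $F(\pi)\perp\mathcal T_z$. By the implicit function theorem, there is a unique such point $z'$. It is regular and smooth in the parameters. Compactness of $\Pi$ and continuity of $g$ show that $Z_0$ is finite, and that $Z_\theta$ has no other points.

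The tangent cones of $\Pi$ at $z$ and $z'$ coincide. For small $x$ in this cone, $g(z'+x)=\chi(x)+O(\|x\|^2)$ uniformly in the parameters, where
$$\chi(x)=-F(z')^\top x+\sum_{i,s}\Big[\max_{a_i\in\operatorname{supp}z_i(s)}(F'(z')x)_i(s,a_i)-z_i'(s)^\top(F'(z')x)_i(s)\Big].$$
All terms are nonnegative and positively homogeneous in $x$. The first vanishes only if $x\in\mathcal T_z$. The sum vanishes only if $F'(z')x\perp\mathcal T_z$. By regularity, $\chi(x)>0$ for $x\ne0$, and compactness gives $\sigma>0$.

At the unperturbed parameters, the definition of $\sigma$ gives $\chi(x)\ge\sigma\|x\|$. The function $\chi$ is jointly continuous in $x$ and the parameters. So, for all nearby parameters, $g(z'+x)\ge\sigma'\|x\|$ on a ball of fixed radius. Outside these balls, the desired bound follows from the uniform convergence of $g$ and $\operatorname{dist}(\cdot,Z_\theta)$ to their unperturbed versions. ∎

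The next lemma uses the Sard-type argument of [14, 15]. Static potential games are treated in [8].

**Lemma 2.** *For any rewards $(r_i)$ and almost every common reward $\bar r$, the game with rewards $(r_i+\bar r)$ is regular.*

*Proof.* Fix the relative interior $\Pi'$ of a face of $\Pi$, and a reference action $a_i^0(s)$ in each of its supports. In the game $(r_i+\bar r)$, consider the differences
$$Q_i(s,a_i;\pi)-Q_i(s,a_i^0(s);\pi),\qquad a_i\ne a_i^0(s).$$
For fixed $\pi$, the vector of these differences is an affine function of $\bar r$, and this function is onto. Indeed, add $\sum_jf_j(s,a_j)$ to $\bar r(s,a)$, where $\pi_j(s)^\top f_j(s)=0$. All values at $\pi$ are unchanged, and $Q_i(s,a_i;\pi)$ increases by $f_i(s,a_i)$.

By parametric transversality, for almost every $\bar r$, zero is a regular value of every subfamily of these differences, viewed as a map on $\Pi'$. The actions in the supports give exactly $\dim\Pi'$ differences. These vanish at any equilibrium in $\Pi'$, so their Jacobian there is invertible. The corresponding differences of $F$ are positive multiples of them, which gives condition 2 of Definition 2. For dimensional reasons no further difference can vanish, which gives condition 1. There are finitely many faces, so the lemma follows. ∎

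The remaining lemmas concern the random process, under Assumption 1. Put $p_0=p\theta/(2\max_i|A_i|)$ and $\ell_t=\lceil\log^2t\rceil$. For $m\ge2$, let $\mathcal G_m$ be the event that, for all $t\ge m$ and all $i,s,a_i$:

- $n^t(s)\ge pt/2$ and $n_i^t(s,a_i)\ge p_0t$; and
- the pair $(s,a_i)$ is visited at least $p_0\ell_t$ times during $[t,t+\ell_t)$.

**Lemma 3.** *We have $\mathbb P(\bigcup_m\mathcal G_m)=1$, and (7) holds on $\mathcal G_m$.*

*Proof.* Given the play through stage $t-1$, state $s$ occurs at stage $t$ with probability at least $p$. The pair $(s,a_i)$ occurs with probability at least $2p_0$. By the Azuma–Hoeffding inequality, the conditions for a given $t$ fail with probability at most $C\exp(-c\log^2t)$, which is summable. The Borel–Cantelli lemma gives the first claim. The bounds (7) follow from the counter bounds and Assumption 1(b). ∎

Convergence of the critic is proved in [2]. We need a quantitative version that also covers shifted sampling. As in [18], the proof separates the noise from the contraction.

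**Lemma 4.** *Suppose that, from stage $T\ge2$ on, actions are drawn from $(x^t)^\theta$, where $x^t\in\Pi$ is $\mathcal F_t$-measurable. Let $\mathcal E\subseteq\mathcal G_T$ be an event on which $\|x^{t+1}-x^t\|\le(2NB+1)\beta_t$ for all $t\ge T$. Put $\tilde e^t=\max_i\|q_i^t-\bar Q_i(\pi_i^t,x_{-i}^t)\|_\infty$. Then $\tilde e^t\to0$ almost surely on $\mathcal E$. Under Assumption 3, for all $t\ge T$,*
$$\mathbb E[\tilde e^t\mathbf 1_{\mathcal E}\mid\mathcal F_T]\le C\sqrt{\alpha_T}+C\tilde e^T\varphi(T,t),\qquad\text{where }\ \varphi(k,t)=\exp\Big(-c\sum_{l=k}^{t-1}\alpha_l\Big).$$
*The constants do not depend on $T$, $(x^t)$ or $\mathcal E$.*

*Proof.* Fix $i$, and put $f^t=q_i^t-\bar Q_i(\pi_i^t,x_{-i}^t)$. By induction, $\|q_i^t\|_\infty\le H\max|r_i|$. Let $\iota_t$ be the unit vector of the visited pair $(s^t,a_i^t)$. Let $P_t$ be the transition matrix on pairs $(s,a_i)$ under the profile $(\pi_i^t,(x_{-i}^t)^\theta)$. On $\mathcal E$, the Bellman equation and the Lipschitz continuity of $\bar Q_i$ give
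$$f^{t+1}=\Gamma_tf^t+\hat\alpha_{i,t}\xi_t\iota_t+O(\beta_t),\qquad\Gamma_t=\mathrm{Id}-\hat\alpha_{i,t}\iota_t\iota_t^\top(\mathrm{Id}-\gamma P_t).$$
Here $\xi_t$ is bounded and has mean zero given $\mathcal F_t$ and $a_i^t$. The matrix $\Gamma_t$ is nonnegative, with row sums at most one.

*Contraction.* Apply the matrices $\Gamma_t$ of a window $[k,k+\ell_k)$ successively to the all-ones vector. A visit replaces the visited entry $y$ by at most $(1-\hat\alpha_{i,t})y+\hat\alpha_{i,t}\gamma$. Let $\Sigma$ be the sum of $\alpha_t$ over the window. It is bounded uniformly in $k$, because $\alpha$ decays polynomially.

On $\mathcal G_T$, the steps taken at each pair during the window sum to at least $p_0\ell_k\alpha_{k+\ell_k}\ge c\Sigma$. The product over the window thus has norm at most $\gamma+(1-\gamma)e^{-c\Sigma}\le e^{-c'\Sigma}$. Split $[k,t)$ into consecutive windows and one incomplete window. This gives
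$$\|\Gamma_{t-1}\cdots\Gamma_k\|_\infty\le C\varphi(k,t)\qquad(T\le k\le t).$$

*Noise.* With the constant $C$ of (7), define $w^T=0$ and
$$w^{t+1}=(1-\alpha_t)w^t+\min\{\hat\alpha_{i,t},C\alpha_t\}\,\xi_t\iota_t.$$
For each coordinate and each integer $j\ge1$, the binomial theorem and Young's inequality give
$$\mathbb E[(w^{t+1})^{2j}\mid\mathcal F_t]\le(1-\alpha_t)(w^t)^{2j}+C_j\big(\alpha_t^2(w^t)^{2j-2}+\alpha_t^{2j}\big)\le(1-\tfrac12\alpha_t)(w^t)^{2j}+C_j'\alpha_t^{j+1}.$$
For $j=1$, induction yields $\mathbb E[\|w^t\|_\infty^2\mid\mathcal F_T]\le C\alpha_T$. For $j$ as in Assumption 1, the last term is summable. The almost-supermartingale theorem [21] then shows that $(w^t)^{2j}$ converges and that $\sum_t\alpha_t(w^t)^{2j}<\infty$, almost surely. Hence $w^t\to0$.

*Conclusion.* On $\mathcal E$ the truncation in $w$ is inactive, so
$$f^{t+1}-w^{t+1}=\Gamma_t(f^t-w^t)+O(\alpha_t\|w^t\|_\infty+\beta_t).$$
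Iterating, we obtain
$$\|f^t\|_\infty\le\|w^t\|_\infty+C\varphi(T,t)\|f^T\|_\infty+C\sum_{k=T}^{t-1}\alpha_k\varphi(k+1,t)\Big(\|w^k\|_\infty+\frac{\beta_k}{\alpha_k}\Big).$$
The weights $\alpha_k\varphi(k+1,t)$ have bounded sum, and each tends to zero as $t\to\infty$. This gives $f^t\to0$. Under Assumption 3, $\beta_k/\alpha_k\le C\sqrt{\alpha_T}$, and taking expectations gives the stated bound. ∎

**Lemma 5.** *Let $x^t\in\Pi$ for $t\ge T$, with $x^t$ being $\mathcal F_{t-1}$-measurable for $t>T$. Let actions be sampled by any non-anticipating rule. For $y\ge1$, with probability at least $1-e^{-y}$ given $\mathcal F_T$,*
$$\sum_{k=T}^{t-1}\beta_kg_{s^k}(x^k)\ge\frac p2\sum_{k=T}^{t-1}\beta_kg(x^k)-C\beta_Ty\qquad\forall t\ge T.$$

*Proof.* Put $\bar g=1+\max g$ and $X_k=\beta_kg_{s^k}(x^k)/(\beta_T\bar g)\in[0,1]$. Since $e^{-X}\le1-X/2$ on $[0,1]$, the process
$$\exp\sum_{T<k\le t}\Big(\tfrac12\mathbb E[X_k\mid\mathcal F_{k-1}]-X_k\Big)$$
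is a nonnegative supermartingale that starts at one. The probability that it ever exceeds $e^y$ is at most $e^{-y}$. For $k>T$, Assumption 1(a) gives $\mathbb E[g_{s^k}(x^k)\mid\mathcal F_{k-1}]\ge p\,g(x^k)$. The term $k=T$ costs at most $\beta_T\bar g$. The claim follows with $C=2\bar g$. ∎
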